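# GAUSSIAN GUIDANCE IS ASYMPTOTICALLY ACCURATE, UNIFORMLY IN THE MEASUREMENT NOISE, EXACTLY UNDER THE MANIFOLD HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free posterior samplers replace the law of the clean sample given a noisy state by a Gaussian. This is known to be accurate near the end of generation when the prior has a smooth positive density and the measurement noise is fixed. We determine the priors for which it is accurate uniformly in the measurement noise. Take any prior of dimension greater than one, and allow an arbitrarily small mass to be discarded. The accumulated posterior-score error then vanishes uniformly, for almost every linear operator, if and only if the prior is a countable mixture of densities on $C^1$ manifolds. For all other priors the error diverges as the noise decreases, even with one scalar measurement, for every guidance rule that is affine in the measurement. The proof rests on an exact identity between guidance error and integrated skewness, and on a martingale argument that builds the manifolds from finite skewness.

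## 1 INTRODUCTION

A linear inverse problem asks for a signal $X\in\mathbb R^d$ given

$$Y=AX+\sigma Z,\qquad A\in\mathbb R^{n\times d},\quad Z\sim\mathcal N(0,I).\tag{1}$$

Training-free solvers take the prior $\mu$ of $X$ from a pretrained diffusion or flow model and steer its trajectory. Exact steering requires the *endpoint conditional*, the law of $X$ given the current state. Many solvers replace it by a Gaussian, with either an isotropic covariance or the true one (Song et al., 2023; Boys et al., 2024; Rozet et al., 2024).

The A²PS paper (Anonymous, 2026) justifies this replacement. For a smooth positive prior density, it shows that the endpoint conditional becomes Gaussian as the generative noise $\rho$ vanishes, and that the resulting posterior score has error $O(\rho^2)$.

Two restrictions limit that justification. Image distributions are not expected to have smooth positive densities. Also, $\sigma$ is held fixed. Once $\rho\ll\sigma$, the measurement adds almost nothing to the state, and even ignoring it accumulates a vanishing error. Guidance does its work while $\rho\gtrsim\sigma$, so a guarantee for precise measurements must be uniform in $\sigma$.

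We show that such a guarantee is equivalent to the manifold hypothesis. Our contributions are as follows:

- We prove an exact identity for the accumulated error of Gaussian guidance. It holds for every compactly supported prior, every linear operator and every noise level.
- We show that Gaussian guidance is uniformly accurate on manifolds, without assuming bounded curvature or a continuous density.
- We prove the converse. Bounded error forces the prior to have integer dimensions, tangent planes and a density on its manifolds. The same condition characterizes the priors whose endpoint conditionals have finite accumulated non-Gaussianity.

## 2 PRELIMINARIES

**Generative path.** After rescaling, the state of a Gaussian diffusion or flow path is $X$ plus noise of level $\rho$. We index it by the precision $s=\rho^{-2}$ and write $X_s=X+B_s/s$, where $B$ is an independent Brownian motion. At $s=0$ nothing is observed.

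Let $m_s$, $\Sigma_s$ and $T_s$ be the mean, covariance and third central moment tensor of $X$ given $X_s$, and let $T_{s,i}$ be the $i$-th matrix slice of $T_s$. The equations of stochastic localization (Eldan, 2013) give, for a Brownian motion $W$,

$$\mathrm d(sX_s)=m_s\,\mathrm ds+\mathrm dW_s,\qquad \mathrm dm_s=\Sigma_s\,\mathrm dW_s,\qquad \mathrm d\Sigma_s=-\Sigma_s^2\,\mathrm ds+\sum_iT_{s,i}\,\mathrm dW_{s,i}.\tag{2}$$

The first equation is the reverse diffusion. We also use the logarithmic time $u=\log s$ and the scale-free quantities

$$P_u=s\Sigma_s,\qquad S_u=s^{3/2}T_s.\tag{3}$$

Here $P_u$ is the Jacobian of the denoiser, and we call $S_u$ the *skewness*. Matrix and tensor norms are Frobenius norms, and $h$ denotes differential entropy.

**Manifold hypothesis.** A prior is *rectifiable* if a set of full measure splits into countably many Borel pieces with the following property. Each piece lies in an embedded $C^1$ manifold, and on that piece the prior has a density with respect to the manifold's volume. The dimensions may vary from $0$ to $d$.

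Write $\mu_E$ for $\mu$ conditioned on $E$. A property holds *essentially* for $\mu$ if, for every $\varepsilon>0$, it holds for some $\mu_E$ with $E$ compact and $\mu(E)>1-\varepsilon$.

## 3 NOISE-UNIFORM ACCURACY OF GAUSSIAN GUIDANCE

### 3.1 ERROR RELATIVE TO THE ORACLE POSTERIOR PATH

The oracle posterior sampler replaces $m_s$ in the reverse diffusion by $m_s^Y=\mathbb E[X\mid X_s,Y]$. For linear $A$, the full-covariance estimator of A²PS (its Equation 9) is

$$\tilde m_s=m_s+\Sigma_sA^\top\Gamma_s^{-1}(Y-Am_s),\qquad \Gamma_s=A\Sigma_sA^\top+\sigma^2I.\tag{4}$$

Call a rule $b_s(X_s,Y)$ *affine* if it is affine in $Y$, with arbitrary dependence on everything else. Every Gaussian approximation of the endpoint conditional gives an affine rule, whatever its mean, covariance or guidance weight. Given $X_s$, the estimator $\tilde m_s$ is the orthogonal projection of $m_s^Y$ onto affine functions of $Y$. Every affine rule therefore satisfies

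$$\mathbb E|b_s-m_s^Y|^2=\mathbb E|b_s-\tilde m_s|^2+\mathbb E|\tilde m_s-m_s^Y|^2.\tag{5}$$

So lower bounds for (4) apply to all affine rules.

The posterior-score error of (4) is $s(\tilde m_s-m_s^Y)$. We measure its accumulation from precision $r$ onward by

$$\mathcal E_r(A,\sigma)=\frac12\int_r^\infty\mathbb E|\tilde m_s-m_s^Y|^2\,\mathrm ds.\tag{6}$$

By Girsanov's theorem, this is the KL divergence from the oracle trajectory to the guided one, averaged over $Y$, when both start from the correct law at $r$. Comparison with no guidance, $b_s=m_s$, gives for every prior

$$\mathcal E_r(A,\sigma)\le I(X;Y\mid X_r)\le\frac{\|A\|^2}{2r\sigma^2}.\tag{7}$$

Thus $\mathcal E_r\to0$ is automatic at fixed $\sigma$.

To measure Gaussianity itself, define

$$\mathcal D_s(A,\sigma)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X_s)\,\|\,\mathcal N(Am_s,\Gamma_s)\big),\qquad \mathcal G=\int_1^\infty\mathcal D_s(I,s^{-1/2})\,\frac{\mathrm ds}{s}.$$

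The integrand of $\mathcal G$ compares the endpoint conditional with its Gaussian approximation after blurring both at the current noise level. It is also the least KL error of a Gaussian reverse step from $s$ to $2s$.

### 3.2 CHARACTERIZATION OF THE PRIORS

(Proofs are in Appendices A–D.)

**Theorem 3.1.** *For a probability measure $\mu$ on $\mathbb R^d$, consider the following statements.*

1. *$\mu$ is rectifiable.*
2. *Essentially, $\mathcal G<\infty$.*
3. *For every $n\le d$ and Lebesgue-almost every $A\in\mathbb R^{n\times d}$, essentially*
$$\lim_{r\to\infty}\ \sup_{\sigma>0}\ \mathcal E_r(A,\sigma)=0.$$
4. *For every $a$ in some set of positive Lebesgue measure in $\mathbb R^d$, essentially*
$$\liminf_{\sigma\to0}\ \mathcal E_0(a^\top,\sigma)<\infty.$$

*Then $1\Leftrightarrow2\Rightarrow3\Rightarrow4$. If $\mu$ gives no mass to sets of Hausdorff dimension at most one, all four statements are equivalent.*

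In particular, suppose such a prior is compactly supported and not rectifiable. Then every affine rule has diverging error as $\sigma\to0$, for almost every scalar measurement.

The link between guidance and geometry is the following identity.

**Theorem 3.2.** *For compactly supported $\mu$, every $A$, every $\sigma>0$ and every $r\ge0$,*

$$\mathcal E_r(A,\sigma)+\mathcal D_r(A,\sigma)=\frac14\int_r^\infty\mathcal T_s\,\mathrm ds,\qquad \mathcal T_s=\sum_{i=1}^d\mathbb E\big\|\Gamma_s^{-1/2}AT_{s,i}A^\top\Gamma_s^{-1/2}\big\|^2.\tag{8}$$

*Consequently, if $h(a^\top X)>-\infty$, there are $c,C>0$ such that for all $\sigma\le1$,*

$$\mathcal E_0(a^\top,\sigma)\ge c\int_0^{2\log(1/\sigma)}\mathbb E\,\frac{|S_u(a,a,\cdot)|^2}{(1+\operatorname{tr}P_u)^2}\,\mathrm du-C.\tag{9}$$

The right side of (8) involves only the unconditional model, and $\mathcal D_0$ is the negentropy of $Y$.

Call $a_1,\dots,a_J$ a *test family* if the matrices $a_ja_j^\top$ span the symmetric matrices and every $h(a_j^\top X)$ is finite. Single pixels and sums of two pixels form one, provided they have bounded densities. By (9), bounded error on a test family gives the hypothesis of the next theorem.

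**Theorem 3.3.** *Let $\mu$ be compactly supported, with*

$$\int_0^\infty\mathbb E\,\frac{\|S_u\|^2}{(1+\operatorname{tr}P_u)^2}\,\mathrm du<\infty.\tag{10}$$

*Then $\mu$ is rectifiable. Moreover, $P_u$ converges almost surely to an orthogonal projection whose rank is the dimension of the piece containing $X$.*

The positive direction rests on the following cases, in which no mass is discarded.

**Proposition 3.4.**

*(a) Let $X=G+f(G)$, where $G$ is standard Gaussian on a subspace $V$ and $f:V\to V^\perp$ is Lipschitz. Let $G_r$ be the $V$-component of $X_r$. If the rows of $A$ lie in $V$, then for all $\sigma>0$ and $r\ge0$,*

$$\mathcal E_r(A,\sigma)\le2\,\mathbb E\big\|Df(G)-\mathbb E[Df(G)\mid G_r]\big\|^2.\tag{11}$$

*(b) Let $\mu$ have a bounded density on a compact subset of an embedded $C^1$ manifold. Then $\mathcal G<\infty$. If $A$ has maximal rank on the tangent space at every point of that subset, then $\sup_\sigma\mathcal E_r(A,\sigma)\to0$.*

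Bound (11) says that the remaining error is at most twice the remaining uncertainty about the slope of the manifold. Its constant does not depend on the dimensions, the operator or the noise.

### 3.3 THE ISOTROPIC APPROXIMATION

At scale, A²PS replaces $\Sigma_s$ in (4) by a multiple $\hat\sigma^2I$ of the identity. Uniform accuracy then requires a full-dimensional prior.

**Corollary 3.5.** *Let $\mu$ be compactly supported.*

*(a) If $h(X)>-\infty$, take $\hat\sigma^2=1/s$. For all $A$ and $\sigma$, the error accumulated from $r$ onward is at most $h(X_r)-h(X)$, which tends to zero.*

*(b) If some isotropic rule has bounded accumulated error as $\sigma\to0$ on a test family, then $\mu$ has a density on $\mathbb R^d$.*

## 4 ADDITIONAL RELATED WORK

**Accuracy of guidance.** Rule (4) is the moment-matching guidance of Boys et al. (2024) and Rozet et al. (2024). Porteous et al. (2026) describe the bias of diffusion posterior samplers by a Feynman–Kac formula, and derive the Gaussian limit of the endpoint conditional on smooth manifolds of positive reach. Burns & Fridovich-Keil (2026) study failure modes of posterior samplers. Aghapour et al. (2026) and Meng (2026) analyze linear inverse problems through information quantities. We know of no earlier necessary and sufficient condition on the prior for noise-uniform accuracy.

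**Information identities.** We use the I-MMSE relation $\partial_sI(X;X_s)=\frac12\mathbb E|X-m_s|^2$ of Guo et al. (2005) and its mismatched version (Verdú, 2010). Applying Itô's formula to spectral functions of $\Sigma_s$ is standard in stochastic localization.

**Rectifiability.** Square-function criteria originate with Jones (1990). Azzam & Tolsa (2015), Azzam et al. (2020) and Dąbrowski (2021) give such criteria for measures, and these are the closest relatives of Theorem 3.3. They fix a dimension and compare the measure with planes or flat measures of that dimension. Theorem 3.3 assumes only a bound on the third cumulant, obtains the dimension as a conclusion, and does not use those results. Estimate (17) below is a Gaussian version of a theorem of Dorronsoro (1985).

## 5 EXAMPLES AND DISCUSSION

**How large is the error on a fractal?** By (7), ignoring a scalar measurement costs at most $\log(1/\sigma)+O(1)$. On a regular fractal, affine guidance improves on this by at most a constant factor.

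**Proposition 5.1.** *Suppose $\mu$ is compactly supported and $\mu(B(x,\rho))\asymp\rho^\alpha$ uniformly over its support and over $\rho\le1$, where $\alpha>1$ is not an integer. Then every test family satisfies*

$$\sum_j\mathcal E_0(a_j^\top,\sigma)\ge c\log(1/\sigma)-C.$$

The uniform measure on the Sierpiński carpet is an example.

**Is the dimension condition needed?** Yes. Let $\mu$ be a Cantor measure on a line, and let $a$ not be orthogonal to that line. An affine function of $Y$ estimates $X$ with mean squared error $O(\sigma^2)$, so precisions $s\le\sigma^{-2}$ contribute $O(1)$ to (6). The remaining precisions contribute $O(1)$ by (7). Statement 4 holds, although $\mu$ is not rectifiable.

**What is not covered?** We treat linear operators and exact conditional moments. Our lower bounds concern the integrated score error, or equivalently the KL divergence between trajectories. They do not bound from below the error of the final sample after a further correction, such as Langevin re-equilibration.

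## 6 CONCLUSION

For priors of dimension greater than one, and up to sets of small mass, full-covariance Gaussian guidance is accurate uniformly in the measurement noise exactly when the prior is rectifiable. Isotropic guidance further requires a density on the whole space. Outside the rectifiable class, no choice of covariance or guidance weight keeps the accumulated score error bounded, and a rule that does so must be nonlinear in the measurement.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It contains no experiments.

## A PROOF OF THEOREM 3.2

The conditional moments are bounded and $\Gamma_s\succeq\sigma^2I$, so the stochastic integrals below have mean zero. Since $\Gamma_s=\mathrm{Cov}(Y\mid X_s)$,

$$\mathcal D_s=\tfrac12\mathbb E\log\det(\Gamma_s/\sigma^2)-I(X;Y\mid X_s).\tag{12}$$

By (2) and Itô's formula, the first term has derivative

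$$-\tfrac12\mathbb E\operatorname{tr}(\Sigma_sA^\top\Gamma_s^{-1}A\Sigma_s)-\tfrac14\mathcal T_s=-\tfrac12\mathbb E|\tilde m_s-m_s|^2-\tfrac14\mathcal T_s.$$

We have $I(X;Y\mid X_s)=I(X;Y)+I(X;X_s\mid Y)-I(X;X_s)$. By the I-MMSE relation, its derivative is $-\frac12\mathbb E|m_s^Y-m_s|^2$. Using (5) with $b_s=m_s$,

$$\partial_s\mathcal D_s=\tfrac12\mathbb E|\tilde m_s-m_s^Y|^2-\tfrac14\mathcal T_s.\tag{13}$$

Because $\mathbb E\Sigma_s\preceq I/s$, both terms in (12) lie in $[0,\|A\|^2/(2s\sigma^2)]$. Integration gives (7) and (8).

For $A=a^\top$ and $\sigma\le1$, the quantity $\mathcal D_0\le\frac12\log(2\pi e\Gamma_0)-h(a^\top X)$ is bounded. For $1\le s\le\sigma^{-2}$ we have $\Gamma_s\le(1+|a|^2)(1+\operatorname{tr}P_u)/s$. Substituting this and (3) into (8) gives (9). ∎

## B PROOF OF THEOREM 3.3

Let $p_s$ be the density of $X_s$, and define

$$\xi=\sqrt s\,(X_s-X),\qquad\eta=\sqrt s\,(X-m_s),\qquad\zeta=\xi+\eta,\qquad\ell=\log p_s(X_s).$$

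In time $u$, the process $\xi$ is a stationary Ornstein–Uhlenbeck process independent of $X$. Rescale $W$ and $B$ to standard Brownian motions in time $u$, so that $\mathrm dW=\eta\,\mathrm du+\mathrm dB$. Then (2) gives

$$\mathrm dP=(P-P^2)\,\mathrm du+S\,\mathrm dW,\qquad \mathrm d\zeta=-\tfrac12\zeta\,\mathrm du+(I-P)\,\mathrm dW,\qquad \mathrm d\ell=\tfrac12|\zeta|^2\mathrm du-\zeta\cdot\mathrm dW.\tag{14}$$

For the last equation, write

$$p_s(X_s)=(s/2\pi)^{d/2}e^{-s|X_s|^2/2}\int e^{sX_s\cdot x-s|x|^2/2}\mu(\mathrm dx).$$

The logarithm of the integral has differential $m_s\cdot\mathrm d(sX_s)-\frac12|m_s|^2\mathrm ds$.

All statements below hold almost surely. The notation $L^p$ refers to integrability in $u\in[0,\infty)$ along the path, and implied constants may be random. We use one fact repeatedly.

**(F)** Suppose $U\ge0$ and $\mathrm dU\le(g_1-g_2)\,\mathrm du+\mathrm dM$, where $g_1,g_2\ge0$, $g_1\in L^1$, and $M$ is a continuous local martingale. Then $g_2\in L^1$.

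Indeed, the path of $M$ is bounded below, so it converges.

### B.1 The Jacobian converges to a projection

Since $\|P\|^2\ge(\operatorname{tr}P)^2/d$, the process $\log(1+\operatorname{tr}P)$ has nonpositive drift whenever $\operatorname{tr}P\ge d$. By (10), its martingale part has finite quadratic variation. Hence $P$ is bounded, and (10) gives $S\in L^2$.

Let $q=\operatorname{tr}P(I-P)^2$. The drift of $\frac12\|I-P\|^2$ is $\frac12\|S\|^2-q$, so $q\in L^1$ by (F). In particular $P(I-P)\in L^2$.

Let $\varphi$ be a polynomial with $\varphi'(0)=\varphi'(1)=0$. Then $\varphi(P)$ has drift $O(q+\|S\|^2)$ and diffusion coefficient $O(\|S\|)$, so it converges. We use two choices.

- For $\varphi=\lambda^2(1-\lambda)^2$ the limit is zero, because $\varphi(P)\in L^1$.
- For $\varphi=3\lambda^2-2\lambda^3$ we then have $P-\varphi(P)=P(I-P)(I-2P)\to0$.

Thus $P$ converges to an orthogonal projection $\Pi$. The tail $\sigma$-field of $\xi$ is trivial, so $\Pi$ is a function of $X$. Let $k$ be its rank.

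Finally, $\mathbb E[|(I-P)\eta|^2\mid X_s]=q$. Stop when $\int q$ reaches a constant, take expectations, and let the constant grow. This gives

$$(I-P)\eta\in L^2.\tag{15}$$

### B.2 The prior is carried by Lipschitz graphs

Let $V$ range over a countable dense family of subspaces, with projections $\Pi_V$. Call a value of $X_s$ *bad for $x$* if at that value

$$\|P-\Pi_V\|>\tfrac14\qquad\text{or}\qquad\sqrt s\,|(I-P)(x-m_s)|>\tfrac1{20}.$$

Let $\epsilon_u(x)$ be the probability of a bad value given $X=x$. Let $F_{V,N}$ be the set of $x$ such that $\|\Pi(x)-\Pi_V\|<\frac18$ and $\int_w^{w+1}\epsilon_u(x)\,\mathrm du<\frac14$ for all $w\ge N$. By B.1 and bounded convergence, these sets cover almost every $x$.

Take distinct $x,x'\in F_{V,N}$ with $|x-x'|=e^{-(w+1)/2}$ and $w\ge N$. Some $u\in[w,w+1]$ has $\epsilon_u(x)+\epsilon_u(x')<\frac12$. At this time $0.6\le\sqrt s\,|x-x'|\le1$, so $\mathcal N(x,I/s)$ and $\mathcal N(x',I/s)$ are within $\frac12$ in total variation.

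Some value of $X_s$ is therefore bad for neither point. Subtracting the two conditions at that value gives $|(I-P)(x-x')|\le\frac16|x-x'|$, and hence

$$|(I-\Pi_V)(x-x')|\le\tfrac12|x-x'|.$$

So every subset of $F_{V,N}$ of small diameter lies in a Lipschitz graph over $V$. On $F_{V,N}$ we have $k=\dim V$.

### B.3 The tangential score is square integrable

We claim that $P\zeta\in L^2$. The process $\zeta$ is unbounded, so we first compare $P$ with a matrix process that is independent of the noise.

Let $\psi$ be a smooth compactly supported cutoff equal to one on $[0,d+1]$. Put $\bar P_u=\mathbb E[\psi(\operatorname{tr}P_u)P_u\mid X]$, so that $\bar P\to\Pi$. For fixed $X$ and $u$ we have $\nabla_\xi P=S$. The gradient of $\psi(\operatorname{tr}P)P$ is therefore at most a deterministic constant times $\|S\|/(1+\operatorname{tr}P)$.

Gaussian integration by parts gives $\mathbb E[|\xi|^2g^2]\le2d\,\mathbb Eg^2+4\,\mathbb E|\nabla g|^2$. Combine this with the Gaussian Poincaré inequality and (10). Since $\psi(\operatorname{tr}P)=1$ eventually, we obtain

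$$(1+|\xi|)\,\|P-\bar P\|\in L^2.$$

Define $\hat P$ and $Q$ by $\partial_u\hat P=P-\hat P$ and $\dot Q=\bar P-Q$, both starting at zero. The drift of $\|P-\hat P\|^2$ is at most

$$-\|P-\hat P\|^2+\|P-P^2\|^2+\|S\|^2,$$

so $P-\hat P\in L^2$ by (F). The difference $\hat P-Q$ is the convolution of $P-\bar P$ with $e^{-u}$, so it also lies in $L^2$. Hence $\dot Q\in L^2$.

As $Q$ is a function of $X$ alone, taking expectations given $X$ shows that $(1+|\xi|)\|\dot Q\|\in L^2$. Put $\omega=\|P-Q\|+\|\dot Q\|$. Since $P-Q=(P-\bar P)+\dot Q$, we have

$$\omega\to0,\qquad(1+|\xi|)\,\omega\in L^2.$$

Set $v=Q\zeta$. The identity

$$\zeta=v+(P-Q)\zeta+(I-P)\xi+(I-P)\eta$$

gives $|\zeta|=O(|v|+|\xi|+|(I-P)\eta|)$ for large $u$. With (15), this yields $\omega|\zeta|\le\frac18|v|+g$ for some $g\in L^2$.

In the filtration generated by $X$ and $B$,

$$\mathrm dv=\big[-\tfrac12v+\dot Q\zeta+Q(I-P)\eta\big]\mathrm du+Q(I-P)\,\mathrm dB.$$

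Here $Q(I-P)=P(I-P)+O(\omega)\in L^2$. The drift of $|v|^2$ is thus at most $-\frac12|v|^2$ plus a function in $L^1$. By (F), $v\in L^2$, and so $P\zeta=v+(P-Q)\zeta\in L^2$.

### B.4 The prior has a density on each graph

By (14),

$$\mathrm d\big(\ell+\tfrac12|\zeta|^2\big)=\tfrac12\|I-P\|^2\,\mathrm du-P\zeta\cdot\mathrm dW.$$

The martingale part converges by B.3. Eventually $k$ eigenvalues of $P$ are near one and the rest are near zero, so $\|I-P\|^2-(d-k)=O(q)\in L^1$. Hence $\ell-\frac{d-k}2u$ is bounded above.

There are arbitrarily large times with $|\xi|\le1$. At such times $p_s(X_s)\ge c\,s^{d/2}\mu(B(X,s^{-1/2}))$. Therefore

$$\liminf_{\rho\to0}\rho^{-k}\mu(B(X,\rho))<\infty.$$

The volume measure of a $k$-dimensional Lipschitz graph gives mass at least $c\rho^k$ to balls of radius $\rho$ centered on the graph. A Radon measure $\nu$ is absolutely continuous with respect to a Radon measure $\lambda$ if $\liminf_{\rho\to0}\nu(B(x,\rho))/\lambda(B(x,\rho))<\infty$ for $\nu$-almost every $x$ (Mattila, 1995, Theorem 2.12). So $\mu$ has a density on each piece found in B.2.

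Up to a set of zero volume, a Lipschitz graph is covered by countably many $C^1$ manifolds of the same dimension (Mattila, 1995, Chapter 15). Hence $\mu$ is rectifiable. ∎

## C PROOF OF PROPOSITION 3.4

Write $m_s^{Y,\nu}$ for the oracle mean under a prior $\nu$.

**Lemma C.1.** *If $\nu\le K\nu'$ are priors with finite second moments, then*

$$\frac12\int_r^\infty\mathbb E_\nu|m_s^{Y,\nu}-m_s^{Y,\nu'}|^2\,\mathrm ds\le\log K,\tag{16}$$

*and the left side tends to zero as $r\to\infty$, uniformly in $A$ and $\sigma$.*

*Proof.* By Verdú (2010), the KL divergence between two priors is half the integral, over all precisions, of the mean squared difference of their denoisers under the first prior. Apply this conditionally on $(X_r,Y)$.

By the chain rule, the left side of (16) equals $\mathrm{KL}(\nu\|\nu')\le\log K$ minus the divergence between the two laws of $(X_r,Y)$. The latter is at least the divergence between the two laws of $X_r$, which tends to $\mathrm{KL}(\nu\|\nu')$ by lower semicontinuity and data processing. ∎

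Let $\mu_f$ be the law of $G+f(G)$, as in Proposition 3.4(a). Call $f$ *adapted* to $A$ in either of two cases:

- **(I)** The rows of $A$ are linearly independent and lie in $V$.
- **(II)** For some $c>0$, we have $|A(g+Dg)|\ge c|g|$ for all $g\in V$ and all linear $D:V\to V^\perp$ of operator norm at most $\operatorname{Lip}f$.

**Lemma C.2.** *Under $\mu_f$, there are an affine rule $b_s$ and numbers $\beta_s\ge0$, the latter depending only on $f$, such that*

$$\int_r^\infty\beta_s\,\mathrm ds\le\mathbb E\big\|Df(G)-\mathbb E[Df(G)\mid G_r]\big\|^2,\tag{17}$$

$$\mathbb E|b_s-m_s^Y|^2\le4\kappa\beta_s,\qquad\kappa=1+\frac{\|A|_{V^\perp}\|_{\mathrm{op}}^2}{s\sigma^2}.\tag{18}$$

*If $f$ is adapted to $A$, then $\sup_\sigma\int_r^\infty\mathbb E|b_s-m_s^Y|^2\mathrm ds\to0$. In that case, for all $s\ge1$ and $\sigma>0$,*

$$|b_s|\le C\big(1+|X_s|+|Y|/\max(1,\sigma)\big).\tag{19}$$

*Proof.* Let $\hat G_s=\mathbb E[G\mid G_s]$ and $D_s=\mathbb E[Df(G)\mid G_s]$. Linearize the graph by

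$$L_s(g)=g+\mathbb E[f(G)\mid G_s]+D_s(g-\hat G_s),\qquad\beta_s=\mathbb E|X-L_s(G)|^2.$$

*Proof of (17).* The process $\hat G$ is a Brownian motion run with clock $s/(1+s)$. The Clark–Ocone formula gives

$$X-L_s(G)=\int_s^\infty(D_{s'}-D_s)\,\mathrm d\hat G_{s'}.$$

Since $D$ is a martingale, $e_s=\mathbb E\|D_s\|^2$ is nondecreasing, and

$$\beta_s=\int_s^\infty\frac{e_{s'}-e_s}{(1+s')^2}\,\mathrm ds'=\int_s^\infty\frac{\mathrm de_{s'}}{1+s'}.$$

Integrating over $s\ge r$ gives at most $e_\infty-e_r$, which is (17).

*Proof of (18).* Define a surrogate law of $(G,X_s,Y)$ as follows. Keep the law of $(G,G_s)$. Generate $Y$ and the $V^\perp$-component of $X_s$ from $L_s(G)$ in place of $X$. The KL divergence from the true law to the surrogate is at most $s\kappa\beta_s/2$.

Under the surrogate, $G$ given $(X_s,Y)$ has density proportional to $e^{-\Phi/2}$, where

$$\Phi(g)=|g|^2+s|X_s-L_s(g)|^2+\sigma^{-2}|Y-AL_s(g)|^2.$$

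Let $\hat g$ minimize $\Phi$, and set $b_s=L_s(\hat g)$. This rule is affine in $Y$. Under the surrogate, $L_s(G)$ is conditionally Gaussian with mean $b_s$ and covariance at most $I/s$.

By the Donsker–Varadhan inequality, a change of law with divergence $\delta$ moves the mean of such a vector by at most $\sqrt{2\delta/s}$. The chain rule then gives, under the true law,

$$\mathbb E\big|\mathbb E[L_s(G)\mid X_s,Y]-b_s\big|^2\le\kappa\beta_s.$$

Jensen's inequality gives $\mathbb E|\mathbb E[L_s(G)\mid X_s,Y]-m_s^Y|^2\le\beta_s$. Together these prove (18).

*Uniformity.* The right side of (17) tends to zero by martingale convergence. In case (I), $\kappa=1$, and we are done.

In case (II), $\Phi$ is a nonnegative quadratic with Hessian at least $c(s+\sigma^{-2})I$, and $\mathbb E\Phi(G)\le C(1+(s+\sigma^{-2})\beta_s)$. Hence

$$\mathbb E|b_s-m_s^Y|^2\le\mathbb E|b_s-X|^2\le C(\sigma^2+\beta_s).$$

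Fix $\delta\in(0,1]$. Use this bound for $s\le\delta/\sigma^2$ and (18) for larger $s$. The integral from $r$ is at most $C\delta+C\delta^{-1}\int_r^\infty\beta_s\,\mathrm ds$. Let $r\to\infty$ and then $\delta\to0$.

*Proof of (19).* The slope of $L_s$ is bounded, and $|L_s(0)|\le C(1+|X_s|)$. In case (I) with $\sigma\le1$, use $s|X_s-b_s|^2\le\Phi(A^+Y)$, where $A^+$ is the pseudoinverse and the last term of $\Phi$ vanishes. In the remaining cases, use $c(s+\sigma^{-2})|\hat g|^2\le\Phi(0)$. ∎

Part (a) of the proposition follows from (5), (17) and (18).

**Lemma C.3.** *Let $\nu$ have compact support covered by finitely many open sets $O_j$, with $\nu|_{O_j}\le K\mu_{f_j}$ and each $f_j$ adapted to $A$. Then $\sup_\sigma\mathcal E_r(A,\sigma)\to0$ under $\nu$. If $A=I$, then also $\mathcal G<\infty$.*

*Proof.* By the Lebesgue number lemma, there are $\delta>0$ and an index $j(X_s)$ such that $|X_s-X|<\delta$ implies $X\in O_{j(X_s)}$. Let $b^j$ be the rule of Lemma C.2 for $f_j$, and use the affine rule $b^{j(X_s)}$. By (19), the event $|X_s-X|\ge\delta$ contributes at most $Ce^{-cs}$ to its squared error.

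Write $\nu_j=\nu_{O_j}$ and $\mu_j=\mu_{f_j}$. For $s\ge1$, (5) and the triangle inequality give

$$\mathbb E_\nu|\tilde m_s-m_s^Y|^2\le Ce^{-cs}+C\sum_j\Big(\mathbb E_{\mu_j}|b_s^j-m_s^{Y,\mu_j}|^2+\mathbb E_{\nu_j}|m_s^{Y,\nu_j}-m_s^{Y,\mu_j}|^2+\mathbb E_{\nu_j}|m_s^{Y,\nu_j}-m_s^{Y,\nu}|^2\Big).\tag{20}$$

Lemmas C.1 and C.2 prove the first claim.

Let $\Delta(s,\gamma)=\mathbb E|\tilde m_s-m_s^Y|^2$ for $A=I$ and $\sigma^{-2}=\gamma$. Differentiating (12) in $\gamma$ with the I-MMSE relation gives

$$\mathcal G=\frac12\int_1^\infty\frac{\mathrm ds}s\int_0^s\Delta(s,\gamma)\,\mathrm d\gamma.\tag{21}$$

For $\gamma\le s$ we have $\kappa\le2$, so the first term in each bracket of (20) contributes finitely to (21).

Observing $(X_s,Y)$ is equivalent to observing $X_{s+\gamma}$. The other two terms therefore have the form $g(s+\gamma)$, and $g$ is integrable by Lemma C.1 with $A=0$. Each contributes at most a constant times $\int g$. ∎

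*Proof of part (b).* Suppose $A$ has maximal rank on the tangent space $H$ of a $k$-dimensional $C^1$ manifold at a point.

- If $n\le k$, take $V=\operatorname{row}(A)\oplus(H\cap\ker A)$. Then $H$ projects isomorphically onto $V$, so the manifold is locally a graph of type (I).
- If $n>k$, take $V=H$. A small enough neighborhood is a graph of type (II).

Kirszbraun's theorem extends these graphs to all of $V$. On bounded sets, $\mu_f$ is comparable to the volume of the graph. By compactness, Lemma C.3 applies. The rank condition always holds for $A=I$, which gives $\mathcal G<\infty$. ∎

## D REMAINING PROOFS

### D.1 Proof of Theorem 3.1

**$1\Rightarrow2$ and $1\Rightarrow3$.** By Fubini's theorem, almost every $A$ has maximal rank on the tangent space at $\mu$-almost every point. So does $A=I$.

For such an $A$, the construction just given splits a set of full measure into countably many pieces $F$ with $\mu|_F\ll\mu_f$ and $f$ adapted to $A$. Choose finitely many disjoint compact subsets of these pieces, of total mass above $1-\varepsilon$, on which the densities are bounded. Lemma C.3 applies to $\mu$ conditioned on their union.

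**$3\Rightarrow4$.** We have $\mathcal E_0\le\mathcal E_r+\frac r2\operatorname{tr}\Sigma_0$.

**$2\Rightarrow1$.** An essentially rectifiable prior is rectifiable. So we may assume compact support and $\mathcal G<\infty$. Integrate (13) over $[r,2r]$ with $A=I$ and $\sigma^{-2}=r$:

$$\frac14\int_r^{2r}\mathcal T_s\,\mathrm ds\le\frac12\int_r^{2r}\Delta(s,r)\,\mathrm ds+\mathcal D_r(I,r^{-1/2}).$$

Now integrate against $\mathrm dr/r$ on $[1,\infty)$. By (21), the right side totals at most $3\mathcal G$. On the left, $\Gamma_s\preceq2(1+\operatorname{tr}P_u)I/s$, so the total is at least

$$\frac{\log2}{16}\int_{\log2}^\infty\mathbb E\,\frac{\|S_u\|^2}{(1+\operatorname{tr}P_u)^2}\,\mathrm du.$$

Theorem 3.3 applies.

**$4\Rightarrow1$.** The dimension condition makes the lower local dimension of $\mu$ exceed one almost everywhere. Hence $\mu$ is a countable sum of compactly supported measures $\nu$ with $\iint|x-x'|^{-1}\mathrm d\nu\,\mathrm d\nu<\infty$. Almost every one-dimensional projection of such a measure has a density (Mattila, 1995, Theorem 9.7).

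A set of positive Lebesgue measure lies in no quadric. We can therefore choose $a_1,\dots,a_J$ from the set in statement 4 so that the $a_ja_j^\top$ span the symmetric matrices and each $a_j^\top X$ has a density.

Let $E_j$ be the compact sets provided by statement 4. Choose a compact $E\subset\bigcap_jE_j$ on which each of these densities, evaluated at $a_j^\top x$, is bounded. Its mass can be made arbitrarily close to one, and the $a_j$ form a test family for $\mu_E$.

We have $\mu_E\le K\mu_{E_j}$ with $K=1/\mu(E)$. Use the guidance of $\mu_{E_j}$ as an affine rule for $\mu_E$. Then (5) and Lemma C.1 give

$$\mathcal E_0^{\mu_E}(a_j^\top,\sigma)\le2K\,\mathcal E_0^{\mu_{E_j}}(a_j^\top,\sigma)+2\log K.$$

The spanning property gives $\|S\|^2\le C\sum_j|S(a_j,a_j,\cdot)|^2$. So (9) implies (10) for $\mu_E$, and Theorem 3.3 applies. ∎

### D.2 Proof of Corollary 3.5

(a) Put $H=A^\top A/\sigma^2$. The isotropic rule satisfies

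$$X-b_s=(sI+H)^{-1}\big(s(X-m_s)-A^\top Z/\sigma\big).$$

Since $\mathbb E\Sigma_s\preceq I/s$, this gives $\mathbb E|X-b_s|^2\le\operatorname{tr}(sI+H)^{-1}$.

The pair $(X_s,Y)$ has a sufficient statistic $U_s=X+\mathcal N(0,(sI+H)^{-1})$. By the I-MMSE relation,

$$-\partial_sh(U_s)=\tfrac12\operatorname{tr}(sI+H)^{-1}-\tfrac12\mathbb E|X-m_s^Y|^2\ge\tfrac12\mathbb E|b_s-m_s^Y|^2.$$

Integrate, and use $h(X)\le h(U_s)\le h(X_s)$. Finally, $h(X_r)\to h(X)$ by upper semicontinuity of entropy under convergence of second moments.

(b) By (5), (9) and Theorem 3.3, $\mu$ is rectifiable and $P_u\to\Pi$. Let $a$ belong to the test family, and let $R$ project onto $a^\perp$. An isotropic rule has $Rb_s=Rm_s$. So for $1\le s\le\sigma^{-2}$,

$$\mathbb E|b_s-\tilde m_s|^2\ge\mathbb E\frac{|R\Sigma_sa|^2}{\Gamma_s}\ge\frac cs\,\mathbb E\frac{|RP_ua|^2}{1+\operatorname{tr}P_u}.$$

Bounded error forces $R\Pi a=0$. Thus $\Pi$ commutes with every $a_ja_j^\top$, hence with every symmetric matrix, and $\Pi\in\{0,I\}$. Rank zero would give an atom, which the test family excludes. So all pieces have dimension $d$. ∎

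### D.3 Proof of Proposition 5.1

By (9), it suffices to find $L$ such that the integral in (10), restricted to any window of length $(d+1)L$, is bounded below by a positive constant. Suppose instead that it tends to zero along a sequence of such windows, with starting times $u$.

Since $\mathbb E\operatorname{tr}P_u\le d$, the first argument of B.1 shows that the supremum of $\operatorname{tr}P$ over the window is tight. So $\int\|S\|^2$ over the window tends to zero in probability. By Grönwall's inequality, $P_{u+w}$ then approaches, in probability, the solution of $\dot P=P-P^2$ started at $P_u$. The bound $\operatorname{tr}P\le\mathbb E[|\xi|^2\mid X_s]$ gives uniform integrability, so the convergence also holds in mean.

Define

$$\iota_u=-\tfrac12|\xi|^2-\log\int e^{-s|X_s-x|^2/2}\mu(\mathrm dx),$$

the log-density of the endpoint conditional with respect to $\mu$, evaluated at $X$. The integral lies between $cs^{-\alpha/2}e^{-(1+|\xi|)^2/2}$ and $Cs^{-\alpha/2}$. Hence $\mathbb E|2\iota_u-\alpha u|\le C$.

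Let $\lambda_i$ be the eigenvalues of $P_u$. The I-MMSE relation, applied conditionally on $X_s$, gives in mean

$$2\,\mathbb E[\iota_{u+w}-\iota_u\mid X_s]=\int_0^w\mathbb E[\operatorname{tr}P_{u+w'}\mid X_s]\,\mathrm dw'=\sum_i\log\big(1+\lambda_i(e^w-1)\big)+o(1).$$

The sum is within $d\log2+\operatorname{tr}P_u$ of $\Psi(w)=\sum_i(w+\log\min(\lambda_i,1))_+$. So $\mathbb E|\Psi(w)-\alpha w|\le C+o(1)$, with $C$ independent of $L$.

The function $\Psi$ has integer slopes and at most $d$ breakpoints. On one of the $d+1$ intervals $[iL,(i+1)L]$, its increment is therefore an integer multiple of $L$. Summing the last bound over the endpoints of these intervals gives

$$L\operatorname{dist}(\alpha,\mathbb Z)\le(d+2)C,$$

which is false for large $L$. ∎
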